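# Tight Hypergraph Minorants of Symmetric Submodular Functions and Multiobjective Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every integer-valued symmetric submodular function $f$ on $n\ge2$ elements, with $f(\emptyset)=0$, is bounded from below by the cut function of a hypergraph that agrees with $f$ on every singleton and on every minimum $x$–$y$ cut. The hypergraph has the same ground set, integer multiplicities and at most $2n-3$ distinct hyperedges. It can be computed in polynomial time from a value oracle. For a set of terminals, this gives an analogue of the Lovász–Cherkassky theorem in cut form, with hyperedges in place of paths and no parity assumption.

The theorem reduces comparisons between cuts and singletons to the case of hypergraphs. It characterizes the linear inequalities, valid for all such functions, that bound a nonnegative combination of cut values from below by singleton values. It also makes randomized contraction available in the oracle model. For a constant number $k$ of such functions, we minimize one subject to budgets on the others and to any hereditary constraint, with high probability, in expected time $n^{6k+O(1)}$. The best published bound for hypergraph cut functions of unbounded rank is quasi-polynomial.

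In contrast, we show that the theorem fails if agreement is required on a given family of disjoint pairs instead of singletons.

**1998 ACM Subject Classification** G.2.2 Graph Theory

**Keywords and phrases** symmetric submodular functions, hypergraphs, minimum cut, budget constraints, randomized algorithms

## 1 Introduction

Many arguments about cuts compare a cut with the degrees of the nodes. The analysis of Karger's contraction algorithm [14] is one example, and its extension to budget constraints by Aissi, Mahjoub and Ravi [1] is another. These arguments count edges, so they do not apply directly to cut-like functions that have no edges, such as matroid connectivity, cut-rank or mutual information. We show that every such function can be supplied with suitable hyperedges.

Let $V$ be a set of $n\ge2$ nodes. A *cut* is a set $X$ with $\emptyset\ne X\subsetneq V$. A *connectivity function* is a function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ such that, for all $X,Y\subseteq V$,
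$$f(X)=f(V\setminus X),\qquad f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y).$$
Such a function is nonnegative. We write $f(v)$ for $f(\{v\})$, and $\lambda_f(x,y)$ for the least value of a cut separating $x$ and $y$.

A *hypergraph* $H$ is a multiset of subsets of $V$, each of size at least two. A set $X$ *splits* a hyperedge if the hyperedge meets both $X$ and $V\setminus X$. Let $d_H(X)$ be the number of hyperedges split by $X$, counted with multiplicity. We call $H$ a *tight minorant* of $f$ if the following hold.

- **(T1)** $d_H(X)\le f(X)$ for every $X\subseteq V$.
- **(T2)** $d_H(v)=f(v)$ for every $v\in V$.
- **(T3)** $d_H(X)\ge\lambda_f(x,y)$ whenever $X$ separates $x$ and $y$.

By (T1) and (T3), $d_H$ and $f$ agree on every minimum $x$–$y$ cut of $f$. We call $H$ *nested* if, whenever two hyperedges share at least two nodes, one contains the other.

We apply tight minorants to the *multiobjective minimum cut problem*. Its input consists of integer-valued connectivity functions $f^1,\dots,f^k$, bounds $b_1,\dots,b_{k-1}\ge0$, and a family $\mathcal I\subseteq2^V$ that is *hereditary*, i.e., closed under taking subsets. A cut $X$ is *feasible* if $X\in\mathcal I$ and $f^i(X)\le b_i$ for all $i<k$. The goal is a feasible cut minimizing $f^k$. This includes the edge-budget, node-budget and sink-excluding problems of [1], and any combination of them.

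### 1.1 Previous Work

**Multiflows and splitting-off:** Lovász [17] and Cherkassky [8] considered a graph with a terminal set $T$ whose other nodes have even degree. They proved that there are edge-disjoint paths between distinct terminals such that the number ending at each $t\in T$ equals the minimum size of a cut separating $t$ from $T\setminus\{t\}$. Replacing each path by an edge gives a graph on $T$ with these degrees, none of whose cuts exceeds a corresponding cut of the original graph. The locking theorem of Karzanov and Lomonosov [15] achieves equality on more general families of terminal sets, including all laminar families. Bérczi, Chandrasekaran, Király and Kulkarni [5] developed a splitting-off operation for hypergraphs that preserves local connectivities. All these results start from an explicit set of edges.

**Connectivity functions:** Queyranne [19] finds a minimum cut with $O(n^3)$ oracle calls. Gomory–Hu trees [13] exist for every connectivity function [11]. The cut function of such a tree preserves all the values $\lambda_f(x,y)$, but it bounds $f$ from above and need not preserve singleton values. Devanur et al. [9] use it to approximate $f$ within a factor $O(n)$.

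A multiplicative approximation does not suffice for our purpose. Adding a large constant to all cut values preserves symmetry and submodularity, and brings the ratio of any two cut values arbitrarily close to one.

**Budget constraints:** Armon and Zwick [2] solved the edge-budget problem on graphs in polynomial time for constant $k$. The contraction algorithm of [1] succeeds with probability $\Omega(n^{-2k})$. Beideman, Chandrasekaran and Xu [4] extended it to hypergraphs of bounded rank, and asked whether unbounded rank is tractable even for $k=2$. Chandrasekaran, Chekuri and Zhu [7] gave a randomized algorithm for that case with running time $m^{O(k\log n)}$, where $m$ is the number of hyperedges. Goemans and Soto [12] minimize a single connectivity function over a hereditary family.

### 1.2 Our contributions

**Tight minorants.** Our main result is proved in Section 2.

▶ **Theorem 1.** *Every integer-valued connectivity function on $n\ge2$ nodes has a nested tight minorant with at most $2n-3$ distinct hyperedges. One can be computed with $n^{O(1)}$ oracle calls and arithmetic operations. For real-valued functions, the existence statement holds with nonnegative real multiplicities.*

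Hyperedges cannot be avoided. If $f$ equals 1 on every cut, then a weighted graph satisfying (T1) has total weight at most 2, so it violates (T2) when $n>4$.

Theorem 1 gives the following min-max relation. It concerns cut conditions only, since an abstract function has no paths to route.

▶ **Corollary 2.** *Let $f$ be an integer-valued connectivity function, and let $T\subseteq V$ with $|T|\ge2$. Among the hypergraphs $H$ on $T$ with $d_H(Y\cap T)\le f(Y)$ for all $Y\subseteq V$,*
$$\max_H\sum_{e\in H}|e|=\sum_{t\in T}\min\{f(Y):Y\cap T=\{t\}\}.$$
*Some optimal $H$ also satisfies $\lambda_{d_H}(x,y)=\lambda_f(x,y)$ for all distinct $x,y\in T$.*

It also shows that inequalities of the following form need only be checked on single hyperedges.

▶ **Corollary 3.** *Let $\mu_X\ge0$ for each cut $X$, and let $z\in\mathbb R^V$. The inequality $\sum_X\mu_Xf(X)\ge\sum_vz_vf(v)$ holds for every connectivity function $f$ if and only if*
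$$\sum_{X\text{ splits }e}\mu_X\ \ge\ \sum_{v\in e}z_v\qquad\text{for all }e\subseteq V\text{ with }|e|\ge2.$$

**Budget constraints.** In Section 3 we contract random hyperedges of a tight minorant, which is recomputed in each iteration.

▶ **Theorem 4.** *Let $k$ be a constant. Suppose that the integer-valued connectivity functions $f^1,\dots,f^k$ are given by value oracles, and the hereditary family $\mathcal I$ by a membership oracle. If a feasible cut exists, then a randomized contraction algorithm returns some optimal cut with probability at least $n^{-6k}$, in expected polynomial time.*

The best of $\lceil n^{6k}\ln n\rceil$ runs is therefore optimal with probability at least $1-1/n$. In particular, the hypergraph problem of [4, 7] is solvable in randomized polynomial time. For graphs, the algorithms of [1, 2] remain faster.

## 2 Tight Minorants

Until Section 2.4, $f$ is an integer-valued connectivity function. We use two elementary inequalities. Symmetry and submodularity give
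$$f(X)+f(Y)\ge f(X\setminus Y)+f(Y\setminus X).\tag{1}$$
If the sets $B_i$ are pairwise disjoint and $X_i\subseteq B_i$, then
$$f\Big(\bigcup_iX_i\Big)-\sum_if(X_i)\ \ge\ f\Big(\bigcup_iB_i\Big)-\sum_if(B_i).\tag{2}$$
Indeed, by submodularity, replacing one $X_i$ by $B_i$ cannot increase the left side.

We also use the following standard facts [20, Chapters 44, 45 and 48].

- A submodular function can be minimized in strongly polynomial time. Minimizing it over some of its coordinates leaves a submodular function of the others.
- If $p$ is submodular, then so is its *Dilworth truncation*. Its value at $J$ is the minimum of $\sum_ap(J_a)$ over all partitions of $J$, and its value at $\emptyset$ is 0. A minimizing partition can be found in strongly polynomial time.

Parts of a partition are always nonempty.

### 2.1 The construction

The construction takes copies of the hyperedge $V$ until either a cut or a node prevents it from taking more. It then splits the instance at that obstruction.

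For an integer $g\ge0$, call a node $v$ *$g$-solid* if $f(v)\ge g$ and every partition $B_1,\dots,B_r$ of $V\setminus\{v\}$ satisfies
$$\sum_{j=1}^r\big(f(B_j)-g\big)\ \ge\ f(v)-g.\tag{3}$$
Inequality (3) says that $\sum_jf(B_j)-f(V\setminus\{v\})\ge g(r-1)$. Hence every node is 0-solid, and a $g$-solid node is $g'$-solid for $0\le g'\le g$. Partitions minimizing the left side of (3) are those studied in Narayanan's principal lattice of partitions [18].

Let $\gamma(f)$ be the largest integer $g$ such that every node is $g$-solid and every cut has value at least $g$. The smaller functions $f_S$ and $f_i$ in Algorithm 1 are defined in Sections 2.2 and 2.3.

---

**Algorithm 1** Construction of a tight minorant.

**Input:** an integer-valued connectivity function $f$ on $V$, with $|V|\ge2$

**Output:** a nested tight minorant $H$ of $f$

1. Let $\gamma\leftarrow\gamma(f)$, and let $H$ consist of $\gamma$ copies of $V$.
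2. **If** some cut $A$ has $f(A)=\gamma$, **then** for each $S\in\{A,V\setminus A\}$ with $|S|\ge2$:
   - compute $H_S$ recursively from $f_S$;
   - delete $\gamma$ copies of $S$ from it, and add the remaining hyperedges to $H$.
3. **Otherwise:**
   - choose a node $u$ that is not $(\gamma+1)$-solid;
   - choose a partition $B_1,\dots,B_r$ of $V\setminus\{u\}$ minimizing $\sum_i(f(B_i)-\gamma-1)$;
   - for each $i$, compute $H_i$ recursively from $f_i$, delete $\gamma$ copies of $B_i\cup\{u\}$ to obtain $H_i^\circ$, and add $H_i^\circ$ to $H$;
   - let $e_i$ be one copy of a largest hyperedge of $H_i^\circ$ containing $u$;
   - color $\{1,\dots,r\}$ as in Lemma 8;
   - for each color class $K$, replace the hyperedges $e_i$, $i\in K$, by their union $e_K$.
4. Return $H$.

---

The induction requires two additional properties.

▶ **Proposition 5.** *Algorithm 1 returns a nested tight minorant $H$ with at most $2n-3$ distinct hyperedges such that:*

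- **(P1)** *$H$ contains at least $\gamma(f)$ copies of $V$.*
- **(P2)** *If $v$ is $g$-solid, then the hyperedges containing $v$ can be listed so that each of the first $g$ entries contains all later entries.*

We call a list as in (P2) a *$g$-list*. Property (P1) implies (P2) for $g\le\gamma(f)$. We will also use the following observation.

$(\ast)$ If a hypergraph contains $\gamma$ copies of its ground set and $g\ge\gamma$, then the first $\gamma$ entries of any $g$-list equal the ground set.

Indeed, if one of these entries were smaller, all later entries would be smaller too, leaving fewer than $\gamma$ copies.

We prove Proposition 5 by induction on $n$. Lemmas 7 and 11 treat the two cases of the algorithm, assuming the proposition for smaller ground sets. When $n=2$, the first case applies and makes no recursive call. Property (P1) holds by Step 1. From now on, $\gamma=\gamma(f)$.

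### 2.2 Splitting along a cut

Suppose that $f(A)=\gamma$ for a cut $A$. For $S\in\{A,V\setminus A\}$, write $\bar S=V\setminus S$ and define
$$f_S(X)=\min\{f(X),f(X\cup\bar S)\}\qquad(X\subseteq S).$$
This is a connectivity function on $S$.

▶ **Lemma 6.** *Let $|S|\ge2$ and $v\in S$. Then $f_S(v)=f(v)$. If $g\ge\gamma$ and $v$ is $g$-solid for $f$, then $v$ is $g$-solid for $f_S$. Moreover, $\gamma(f_S)\ge\gamma$.*

**Proof.** Apply (3) with $g=\gamma$ to the partition $\{S\setminus\{v\},\bar S\}$. As $f(\bar S)=\gamma$, we get $f(S\setminus\{v\})\ge f(v)$. By symmetry $f(\{v\}\cup\bar S)\ge f(v)$, so $f_S(v)=f(v)$.

Let $B_1,\dots,B_r$ partition $S\setminus\{v\}$. For $i\ne j$, inequality (1) gives
$$f(B_i\cup\bar S)+f(B_j\cup\bar S)\ge f(B_i)+f(B_j).$$
Hence $f_S(B_i)<f(B_i)$ for at most one index $i$. If there is such an index, add $\bar S$ to that part. Then (3) for $f$ is exactly the required inequality for $f_S$. If there is none, add $\bar S$ as a new part. It contributes $\gamma-g\le0$ to (3), and the required inequality again follows.

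Finally, the value of a cut of $f_S$ is the value of some cut of $f$, and so is at least $\gamma$. ◀

Thus $H_S$ contains the $\gamma$ copies of $S$ that Step 2 deletes.

▶ **Lemma 7.** *Proposition 5 holds when Step 2 applies.*

**Proof.** For (T1), let $X$ be a cut. If $X$ splits neither $A$ nor $\bar A$, then $d_H(X)=\gamma=f(X)$. If it splits exactly one of them, say $S$, then
$$d_H(X)=d_{H_S}(X\cap S)\le f_S(X\cap S)\le f(X).$$
If it splits both, then
$$d_H(X)=d_{H_A}(X\cap A)+d_{H_{\bar A}}(X\cap\bar A)-\gamma\le f(X\cap A)+f(X\cup A)-f(A)\le f(X).$$

Property (T2) follows from Lemma 6. If a side consists of one node $v$, then $d_H(v)=\gamma=f(v)$.

For (T3), let $X$ separate $x$ and $y$. If they lie on different sides of $A$, then $d_H(X)\ge\gamma\ge\lambda_f(x,y)$. If both lie in $S$, then
$$d_H(X)\ge d_{H_S}(X\cap S)\ge\lambda_{f_S}(x,y)\ge\lambda_f(x,y).$$

For (P2), let $v\in S$ be $g$-solid with $g>\gamma$. Then $f(v)>\gamma$, so $|S|\ge2$. By Lemma 6, $v$ has a $g$-list in $H_S$. By $(\ast)$, its first $\gamma$ entries are copies of $S$. Replacing them by $V$ gives a $g$-list in $H$.

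Hyperedges from different sides are disjoint, so $H$ is nested. Each side $S$, including a singleton side, contributes at most $2|S|-2$ distinct hyperedges. With $V$, the total is at most $2n-3$. ◀

### 2.3 Splitting at a node

Suppose now that every cut has value at least $\gamma+1$. By the definition of $\gamma$, some node $u$ violates (3) for $g=\gamma+1$. The partition chosen in Step 3 therefore satisfies
$$\sum_{i=1}^r(f(B_i)-\gamma-1)<f(u)-\gamma-1,\tag{4}$$
and so $r\ge2$.

Let $V_i=B_i\cup\{u\}$. Obtain the connectivity function $f_i$ on $V_i$ by merging $V\setminus B_i$ into $u$. Thus $f_i(X)=f(X)$ for $X\subseteq B_i$, and $f_i(u)=f(B_i)$. Note that $2\le|V_i|<n$.

Merging only restricts the available partitions. Hence a node of $B_i$ that is $g$-solid for $f$ is also $g$-solid for $f_i$. The node $u$ is $(\gamma+1)$-solid for $f_i$, because $f(B_i)\ge\gamma+1$ and a violating partition of $B_i$ would improve the chosen partition. In particular, $\gamma(f_i)\ge\gamma$.

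By induction, $H_i$ contains $\gamma$ copies of $V_i$, and $u$ lies in at least $\gamma+1$ of its hyperedges. So $H_i^\circ$ and $e_i$ are well defined. By (P2) and $(\ast)$,
$$\text{every hyperedge of }H_i^\circ\text{ that contains }u\text{ is a subset of }e_i.\tag{5}$$

By (4), the degree of $u$ is too large before the $e_i$ are merged. The coloring removes exactly this excess. For $J\subseteq[r]=\{1,\dots,r\}$, let $B_J=\bigcup_{i\in J}B_i$ and
$$p(J)=f(B_J)-\gamma-\sum_{i\in J}(f(B_i)-\gamma-1).$$
The next proof uses the known coloring of a matroid by a chain of flats; see [6].

▶ **Lemma 8.** *One can color $[r]$ in polynomial time with exactly $p([r])$ colors so that every nonempty $J\subseteq[r]$ receives at most $p(J)$ colors.*

**Proof.** The function $p$ is integer-valued and submodular, and $p(\{i\})=1$. Merging the parts indexed by $J$ cannot improve the chosen partition, so $p(J)\ge1$ for $J\ne\emptyset$. For any partition $J_1,\dots,J_s$ of $[r]$, the $\gamma$-solidity of $u$ gives
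$$\sum_ap(J_a)-p([r])=\sum_a(f(B_{J_a})-\gamma)-(f(u)-\gamma)\ge0.$$

Let $\hat p$ be the Dilworth truncation of $p$, and put $\rho(J)=\min_{J'\supseteq J}\hat p(J')$. Then $\rho$ is integer-valued, nondecreasing and submodular. The preceding facts give $\rho(\emptyset)=0$, $\rho(\{i\})=1$ and $\rho([r])=p([r])$. Thus $\rho$ is the rank function of a loopless matroid of rank $q=p([r])$. Also $\rho(J)\le p(J)$ for $J\ne\emptyset$.

Take a basis $i_1,\dots,i_q$. Give each element the least color $a$ such that it lies in the span of $i_1,\dots,i_a$. All $q$ colors are used. If elements of distinct colors are listed by increasing color, then each lies outside the span of its predecessors. They are therefore independent, and $J$ receives at most $\rho(J)$ colors.

The standard facts above allow $\rho$ to be evaluated in polynomial time. ◀

The coloring controls cuts that meet the hyperedges $e_i$. The next lemma controls the pieces of a cut that avoid them.

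▶ **Lemma 9.** *Let $X_i\subseteq B_i$ be disjoint from $e_i$, and let $Y\subseteq V\setminus B_i$. Then*
$$f(Y\cup X_i)\ge f(Y)+d_{H_i^\circ}(X_i).$$

**Proof.** We count the hyperedges of $H_i$ split by $B_i\setminus X_i$.

By (5), a hyperedge of $H_i^\circ$ containing $u$ avoids $X_i$. It has at least two nodes, so it meets $B_i\setminus X_i$. This applies to $e_i$, so the copies of $V_i$ also meet $B_i\setminus X_i$. Hence all $f(B_i)$ hyperedges containing $u$ are split.

A hyperedge not containing $u$ lies inside $B_i$. It is split by $B_i\setminus X_i$ exactly when it is split by $X_i$. There are $d_{H_i^\circ}(X_i)$ such hyperedges, since $X_i$ splits no hyperedge of $H_i^\circ$ containing $u$. By (T1) for $H_i$,
$$f(B_i\setminus X_i)\ge f(B_i)+d_{H_i^\circ}(X_i).$$
Finally, (1) gives $f(Y\cup X_i)+f(B_i)\ge f(Y)+f(B_i\setminus X_i)$. Combining the two inequalities proves the lemma. ◀

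▶ **Lemma 10.** *The hypergraph constructed in Step 3 satisfies (T1) and (T3).*

**Proof.** Let $X$ be a cut. By symmetry, assume that $u\notin X$. Put
$$X_i=X\cap B_i,\qquad a_i=d_{H_i^\circ}(X_i),\qquad I=\{i:X_i\ne\emptyset\},\qquad J=\{i:X_i\cap e_i\ne\emptyset\}.$$
For $i\in I$, induction gives
$$f(X_i)\ge d_{H_i}(X_i)=\gamma+a_i.\tag{6}$$
The hyperedge $e_K$ is split exactly when $K$ meets $J$. If $\chi(J)$ denotes the number of colors on $J$, then
$$d_H(X)=\gamma+\sum_{i\in I}a_i-|J|+\chi(J).\tag{7}$$

Suppose that $J\ne\emptyset$, and let $X_J=\bigcup_{i\in J}X_i$. By (2), (6) and Lemma 8,
$$
\begin{aligned}
f(X_J)&\ge\sum_{i\in J}f(X_i)+f(B_J)-\sum_{i\in J}f(B_i)\\
&\ge\sum_{i\in J}(\gamma+a_i)+p(J)+\gamma-(\gamma+1)|J|\\
&\ge\gamma+\sum_{i\in J}a_i-|J|+\chi(J).
\end{aligned}
$$
Add the sets $X_i$ with $i\in I\setminus J$ one at a time. By Lemma 9, each increases the value of $f$ by at least $a_i$. By (7), $f(X)\ge d_H(X)$.

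If $J=\emptyset$, start instead from any one set $X_i$ with $i\in I$, use (6), and add the others by Lemma 9. This proves (T1).

For (T3), let $x\in X_i$ and $y\notin X$. Put $y'=y$ if $y\in B_i$, and $y'=u$ otherwise. Distinct copies of hyperedges of $H_i$ extend to distinct copies of hyperedges of $H$. Therefore
$$d_H(X)\ge d_{H_i}(X_i)\ge\lambda_{f_i}(x,y')\ge\lambda_f(x,y).$$
◀

▶ **Lemma 11.** *Proposition 5 holds when Step 3 applies.*

**Proof.** Lemma 10 gives (T1) and (T3). A node of $B_i$ has the same degree in $H$ as in $H_i$, while
$$d_H(u)=\gamma+\sum_{i=1}^r(f(B_i)-\gamma-1)+p([r])=f(u).$$
This proves (T2).

For (P2), let $v$ be $g$-solid with $g>\gamma$. Then $v\ne u$, so $v$ lies in some $B_i$ and has a $g$-list in $H_i$. Using $(\ast)$, replace its first $\gamma$ entries by $V$. If $v\notin e_i$, this is a $g$-list in $H$.

If $v\in e_i$, then entry $\gamma+1$ contains $e_i$. It thus contains $u$, and equals $e_i$ as a set by (5). We may take it to be the chosen copy $e_i$. Enlarging it to $e_K$ preserves the required containments.

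To check that $H$ is nested, note that distinct sets $V_i$ meet only in $u$. It therefore suffices to compare $e_K$ with an unmodified hyperedge $e\in H_i^\circ$, where $i\in K$. If they share two nodes, then so do $e$ and $e_i$. Hence $e\subseteq e_i$ or $e_i\subseteq e$. In the latter case, (5) gives $e=e_i$. In both cases $e\subseteq e_K$.

Finally, the $H_i$ together have at most $\sum_i(2|V_i|-3)=2(n-1)-r$ distinct hyperedges. By (4), $p([r])\ge2$. So at most $r-p([r])\le r-2$ color classes have more than one element. Counting their unions and $V$, the total is at most $2n-3$. ◀

This completes the proof of Proposition 5.

### 2.4 Running time and consequences

**Proof of Theorem 1:** Existence for integer-valued functions is Proposition 5. We store multiplicities in binary.

Each recursive call has a smaller ground set. The quantities "number of nodes minus one" of the children sum to at most that of the parent. Hence there are $O(n^2)$ calls.

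Every function in the recursion arises from $f$ by merging groups of nodes and minimizing over the sides taken by some of the groups. It can thus be evaluated by one submodular minimization on $f$, regardless of the recursion depth.

To compute $\gamma(f)$, start with $g$ equal to the minimum cut value and consider each node $v$ in turn. Find a partition minimizing the left side of (3). If it violates (3), lower $g$ to the largest integer at which this partition satisfies (3), and repeat.

Suppose that an $r$-part minimizer lowers $g$ to $g'$, and that an $r'$-part partition violates (3) at $g'$. The second partition is no better than the first at $g$, but strictly better at $g'$. Hence $(g-g')(r'-r)<0$, so $r'<r$. Each node therefore needs at most $n$ rounds. The remaining steps take polynomial time by the standard facts and Lemma 8.

Finally, connectivity functions form a rational polyhedral cone. A real-valued $f$ is thus a limit of rational-valued ones, to which the integer result applies after scaling. The resulting multiplicities are bounded, by (T2). Pass to a subsequence on which the support is fixed and the multiplicities converge. All the required properties hold in the limit. ◀

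**Proof of Corollary 2:** The function $f^T(X)=\min\{f(Y):Y\cap T=X\}$ is a connectivity function on $T$, and $\lambda_{f^T}(x,y)=\lambda_f(x,y)$ for $x,y\in T$. The condition on $H$ is $d_H\le f^T$. Hence
$$\sum_{e\in H}|e|=\sum_{t\in T}d_H(t)\le\sum_{t\in T}f^T(t).$$
A tight minorant of $f^T$ attains equality and preserves the local connectivities. ◀

**Proof of Corollary 3:** For necessity, take the cut function of the single hyperedge $e$. For sufficiency, take a tight minorant $H$ of $f$ with multiplicities $w_e\ge0$. Then
$$\sum_X\mu_Xf(X)\ge\sum_ew_e\sum_{X\text{ splits }e}\mu_X\ge\sum_ew_e\sum_{v\in e}z_v=\sum_vz_vf(v).$$
◀

Corollary 3 also applies to entanglement. The entropies of the subsystems of a finite-dimensional pure quantum state form a connectivity function [16]. The cut function of a single hyperedge is the entropy function of a GHZ state on its parties, with the other parties unentangled; see [3]. Thus an inequality of the form in Corollary 3 holds for all such pure states exactly when it holds for these GHZ states.

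### 2.5 Pairs instead of singletons

In view of the locking theorem [15], one might hope to prescribe equality on any laminar family. This is not possible.

▶ **Proposition 12.** *There are an integer-valued connectivity function $f$ on 64 nodes and a partition of the nodes into pairs such that no hypergraph with nonnegative real multiplicities satisfies $d_H\le f$ with equality on all these pairs.*

**Proof.** Let $V=\mathbb F_8^2$, and let $\mathcal L$ be its 64 nonvertical lines. Partition each vertical line into pairs. Put $\rho(\emptyset)=0$ and $\rho(\{v\})=2$. For $|X|\ge2$, put $\rho(X)=3$ if $X$ lies in a line of $\mathcal L$, and $\rho(X)=4$ otherwise.

The function $\rho$ is nondecreasing. To check submodularity, consider two incomparable sets. The inequality is immediate if they are disjoint or if one has value 4. Otherwise both have value 3, and they either share exactly one node or lie in the same line of $\mathcal L$. It holds in both cases.

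Thus $f(X)=\rho(X)+\rho(V\setminus X)-4$ is a connectivity function. Its value is 2 on singletons, 4 on the chosen pairs, and 3 on the lines of $\mathcal L$.

Suppose that $H$ exists, with multiplicities $w_e>0$. Equality on the pairs forces every degree to be 2, so $\sum_ew_e|e|=128$. It also forbids any hyperedge from containing a chosen pair, so $|e|\le32$.

Choose $L\in\mathcal L$ uniformly, and put $Z=|L\cap e|$ and $a=|e|/8$. Two nodes lie on at most one line, so $\mathbb E[Z]=a$ and $\mathbb E[Z^2]\le a+a^2$. By Cauchy–Schwarz,
$$\Pr(Z>0)\ge\frac a{1+a}=\frac{|e|}{8+|e|}.$$
If $|e|>8$, then $L$ cannot contain $e$, and it splits $e$ with probability at least $|e|/40$. If $|e|\le8$, it splits $e$ with probability at least $|e|/16-1/64\ge|e|/40$. Hence $\mathbb E[d_H(L)]\ge128/40>3$, a contradiction. ◀

## 3 Multiobjective Minimum Cuts

Several ideas in this section come from earlier work. Grouping nodes by the budget they violate is from [1], and using the largest group is from [4]. Merging the nodes outside $\mathcal I$ is from [12, 1]. Treating large hyperedges in a separate branch is from [10, 7].

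Theorem 1 supplies the hyperedges to contract. It also makes the large ones form a chain, so that a single guess deals with all of them.

### 3.1 A random contraction step

Let $f$ be an integer-valued connectivity function with a nested tight minorant $H$, and let $U$ be a set of $m\ge12$ nodes. Call a hyperedge *large* if it contains at least $m/2+1$ nodes of $U$. Any two large hyperedges share at least two nodes, so the large hyperedges form a chain. Let $H'$ consist of the other hyperedges, and let $D=\min_{u\in U}d_{H'}(u)$.

The *random step* for $(f,U)$ takes one of two branches.

- With probability $1/20$, contract the smallest large hyperedge, if there is one.
- With probability $19/20$, provided that $D>0$, select each copy of a hyperedge of $H'$ independently with probability $1-(2/3)^{1/D}$. Contract all selected hyperedges.

One biased coin suffices for all copies of a hyperedge, and we assume that coins of prescribed bias are available. Let $\Delta$ be the decrease in the number of nodes. A cut *survives* if it splits no contracted hyperedge.

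If $f(u)>0$ for all $u\in U$, then $\Pr(\Delta>0)\ge1/20$. This is clear if a large hyperedge exists. Otherwise $D>0$, and the second branch selects some hyperedge with probability at least $1/3$.

▶ **Lemma 13.** *Let $X$ be a cut with $f(X)<f(u)$ for all $u\in U$. Then*
$$\mathbb E\big[\mathbf 1_{X\text{ survives}}\exp(6\Delta/m)\ \big|\ \Delta>0\big]\ge1.$$

**Proof.** The random variable equals 1 when $\Delta=0$. It therefore suffices to prove the bound without conditioning.

Suppose that a large hyperedge exists and $X$ does not split the smallest one. The first branch then preserves $X$ and gives $\Delta\ge m/2$. It contributes at least $\exp(3)/20>1$.

Otherwise $X$ splits all the large hyperedges. Let $\ell\ge0$ be their number, with multiplicity. By (T1) and (T2), every $u\in U$ satisfies
$$d_{H'}(X)\le f(X)-\ell<f(u)-\ell\le d_{H'}(u).$$
Thus $d_{H'}(X)<D$, and $X$ survives the second branch with probability at least $2/3$.

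Condition on this branch and on survival. The hyperedges of $H'$ not split by $X$ are still selected independently, with their original probabilities. Let $c_u$ be the number of hyperedges of $H'$ that contain $u$ and are split by $X$. Then $c_u<D$. Each hyperedge of $H'$ has at most $(m+1)/2$ nodes in $U$, so
$$\sum_{u\in U}c_u\le D(m+1)/2.$$

A node $u\in U$ lies in a selected hyperedge with probability at least
$$1-(2/3)^{1-c_u/D}\ \ge\ \tfrac13(1-c_u/D),$$
by concavity. The expected number of such nodes is therefore at least $(m-1)/6$. Each is merged with at least one other node, so the conditional expectation of $\Delta$ is at least $(m-1)/12$. By Jensen's inequality, the second branch contributes at least
$$\frac{19}{20}\cdot\frac23\cdot\exp\Big(\frac{m-1}{2m}\Big)\ \ge\ \frac{19}{30}\exp\Big(\frac{11}{24}\Big)>1.$$
◀

### 3.2 The algorithm

Algorithm 2 maintains a partition $\mathcal P$ of $V$ into supernodes. Each $f^i$ induces a connectivity function on $\mathcal P$ by evaluating unions of supernodes.

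---

**Algorithm 2** Random contraction for the multiobjective minimum cut problem.

**Input:** integer-valued connectivity functions $f^1,\dots,f^k$, bounds $b_1,\dots,b_{k-1}\ge0$, and a hereditary family $\mathcal I$

**Output:** a feasible cut, or a report that none was found

1. Let $\mathcal P$ be the partition into singletons.
2. Merge all supernodes that are not in $\mathcal I$ into one.
3. **If** $|\mathcal P|\le12k$, record every feasible cut that is a union of supernodes. Return the best cut recorded so far, if any, and stop.
4. Record every feasible supernode. **If** one has $f^k$-value 0, return it and stop.
5. Put the feasible supernodes in $U^k$. Put each other supernode belonging to $\mathcal I$ in one class $U^i$, $i<k$, whose budget it violates.
6. Choose a largest class $U^i$, and compute a nested tight minorant of $f^i$ on $\mathcal P$.
7. Repeat the random step for $(f^i,U^i)$ until $\Delta>0$. Go to Step 2.

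---

**Proof of Theorem 4:** After Step 2, at most one supernode lies outside $\mathcal I$. If Step 6 is reached with $N$ supernodes, the chosen class therefore has size
$$m\ge(N-1)/k\ge12.$$
Its members have positive $f^i$-value, so Step 7 takes at most 20 trials in expectation. There are at most $n$ iterations, and Step 3 examines at most $2^{12k}$ sets. The expected running time is thus polynomial.

Fix an optimal cut $X^*$. We prove the following claim by induction on $N$: if Step 2 is entered with $N$ supernodes and $X^*$ is a union of supernodes, then an optimal cut is returned with probability at least $(N-1)^{-6k}$. Note that $N\ge2$ in this situation.

Every supernode inside $X^*$ belongs to $\mathcal I$. Hence Step 2 preserves $X^*$. It cannot increase the number of supernodes, so we may let $N$ denote that number after Step 2. If the algorithm stops in Step 3 or 4, or has already recorded an optimal cut, then it succeeds.

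Otherwise every $u\in U^k$ has $f^k(u)>f^k(X^*)$. For $i<k$, every $u\in U^i$ has $f^i(u)>b_i\ge f^i(X^*)$. Lemma 13 therefore applies to the chosen class. If $X^*$ survives Step 7, then $N-\Delta\ge2$ and
$$(N-1-\Delta)^{-6k}\ge(N-1)^{-6k}\exp\Big(\frac{6k\Delta}{N-1}\Big)\ge(N-1)^{-6k}\exp(6\Delta/m).$$
Step 7 has the distribution of the random step conditioned on $\Delta>0$. The induction hypothesis and Lemma 13 now prove the claim. Taking $N=n$ gives the theorem. ◀

## 4 Conclusion

Every connectivity function can be lowered to a hypergraph cut function without changing its singleton values or its local connectivities. Comparisons between cuts and degrees, including the one behind randomized contraction, can therefore be made without access to any underlying edges.

Proposition 12 leaves open which other families of cuts always admit a hypergraph minorant that is exact on them. We have not optimized the exponent $6k$ in Theorem 4, and we do not know whether the exponent $2k$ obtained for graphs in [1] can be reached in the oracle model.
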